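# Sharp Space-Time Discretization Bounds for Decentralized Abstractions of Coupled Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which space-time discretizations give well posed decentralized abstractions for single integrator agents with bounded Lipschitz couplings, bounded free inputs and an invariant workspace. The answer is expressed by the solution $\sigma$ of a scalar differential equation. If $\sigma$ is positive at the time step $\delta t$, every agent can move to each cell that meets an open ball of radius $\sigma(\delta t)$ around the endpoint of its reference trajectory. This strictly improves the main theorem of Boskos and Dimarogonas. When the bound on the couplings is at least four times the input bound, the result is optimal in the worst case over systems and cell decompositions: the radius cannot be increased, and well posedness can fail whenever $\sigma(\delta t)<0$. We prove the same for agents that use information up to any distance $m$ in the network, where the converse requires a larger, explicit ratio of the two bounds.

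## 1. Introduction

Automatic synthesis of plans for a team of dynamic agents relies on discrete models whose transitions the continuous system can execute. Such a model, called an abstraction, is usually obtained by dividing the workspace into cells and sampling time. Its size is a high power of the inverse cell size, so it matters how coarse the cells may be and how many transitions then remain available.

For interconnected systems it is natural to build one model per component. This has been done under stability or small-gain hypotheses in [11], [13], [17]. Boskos and Dimarogonas [2], [3] took another route, for single integrator agents whose couplings may be stronger than their free inputs. Each agent receives a transition system whose actions list its own cell and those of its neighbors, and the discretization is called well posed if every action has a successor. Their main result [3, Theorem 6.3] gives sufficient conditions for well posedness, together with a ball of reachable points. This framework was applied to timed temporal logic planning in [12].

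Two later works are closest to ours. In [4], an agent knows the cells of all agents up to distance $m$, and the agents are required to satisfy a consistency condition. In [5], local bounds and another feedback law are used over a finite horizon. The conditions of [5] are the least restrictive ones we know for models based on immediate neighbors. All these conditions are sufficient only.

In this paper we replace the conditions of [3] by the inequality $\sigma(\delta t)>0$, and the radius of the reachable ball by $\sigma(\delta t)$, where $\sigma$ solves equation (3.7) below. No hypothesis on the system is added. We then prove a converse, in the worst case over systems and decompositions, when the coupling bound $M$ is at least four times the input bound. Both results extend to every $m$, without any cooperation among the agents, with a larger explicit ratio in the converse. We do not decide the borderline case $\sigma(\delta t)=0$, and we do not treat the agent-dependent local bounds of [5].

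For $m=1$ and common constants, the admissible cell radius is asymptotically at least twice that allowed by the design of [5] as $M\to\infty$. For couplings that are dissipative in the agent's own state, the radius that guarantees well posedness no longer depends on the corresponding Lipschitz constant, so the gain over [3] and [5] is unbounded. Finally, for one fixed system with $M$ sufficiently large, we show that no well posed decomposition has cells of inradius above order $M^{-1/m}$.

Several ingredients are borrowed. The setting and the reference trajectories come from [3], and the use of distance $m$ information from [4]. Our forecasts are waveform relaxation iterates [10]. Linear growth bounds and one-sided Lipschitz constants were used for symbolic control in [15] and [9], respectively. Steering towards an auxiliary motion is the control with a guide of Krasovskii and Subbotin [8], which we implement with a boundary layer as in [16]. Compensating in advance for a disturbance of bounded rate is classical in linear pursuit games [14], such as the "boy and crocodile" game [7]. Our invariance argument uses tangent balls as in Bony [1]. The new steps are a guide that loses nothing against the worst case for nonlinear couplings on nonconvex domains, and the systems that attain this worst case.

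Section 2 fixes notation and Section 3 states the problem. Section 4 treats invariance and forecasts, and Section 5 constructs the guide used by the control laws. The main theorem and its converse are proved in Section 6. An example and conclusions follow in Sections 7 and 8. Two technical proofs are placed in the Appendix.

## 2. Preliminaries and Notation

The Euclidean norm is $|\cdot|$, the closed ball with center $x$ and radius $R$ is $B(x;R)$, and $B(R):=B(0;R)$. We write $\operatorname{co}$ for the convex hull, $s^+:=\max\{s,0\}$, and $\operatorname{sat}_R(x):=Rx/\max\{R,|x|\}$. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

The agents are indexed by $\mathcal N=\{1,\dots,N\}$. Agent $i$ has a set $\mathcal N_i\subset\mathcal N\setminus\{i\}$ of $N_i$ neighbors, whose states form the vector $\mathbf x_{j(i)}$, or briefly $\mathbf x_j$. The agents within distance $k$ of $i$ are given by
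$$\bar{\mathcal N}_i^0:=\{i\},\qquad \bar{\mathcal N}_i^k:=\{i\}\cup\bigcup_{\ell\in\mathcal N_i}\bar{\mathcal N}_\ell^{k-1}.$$

Differential inequalities for Lipschitz functions are understood almost everywhere. We often use the scalar comparison principle (see, e.g., [6]). Let $F(t,u)$ be continuous, and Lipschitz in $u$. If $\dot u\le F(t,u)$, $\dot w\ge F(t,w)$ and $u(s)\le w(s)$, then $u(t)\le w(t)$ for $t\ge s$. The conclusion is strict if $u(s)<w(s)$, or if one of the differential inequalities is strict on a subinterval of $[s,t]$.

## 3. Problem Formulation

The agents evolve in a domain $D\subset\mathbb R^n$ according to
$$\dot x_i=f_i(x_i,\mathbf x_j)+v_i,\qquad i\in\mathcal N. \tag{3.1}$$
A free input $v_i$ is *admissible* if it is piecewise continuous and $|v_i(t)|\le v_{\max}$. We abbreviate $v:=v_{\max}>0$ and denote the time step by $T:=\delta t>0$. For all $x,x'\in D$ and $\mathbf y,\mathbf y'\in D^{N_i}$ we assume
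$$|f_i(x,\mathbf y)|\le M,\qquad |f_i(x,\mathbf y)-f_i(x',\mathbf y')|\le L_1|\mathbf y-\mathbf y'|+L_2|x-x'|, \tag{3.2}$$
$$-L_-|x-x'|^2\le\langle f_i(x,\mathbf y)-f_i(x',\mathbf y),x-x'\rangle\le L_+|x-x'|^2, \tag{3.3}$$
where $M,L_1,L_2>0$ and $L_\pm\in[0,L_2]$. Condition (3.3) is no restriction, since $L_\pm=L_2$ is always allowed. We also keep the Invariance Assumption of [3].

**(IA)** Every solution of (3.1) with admissible inputs and $x(0)\in D^N$ stays in $D^N$ for all $t\ge0$.

We call these solutions admissible. Fix an integer $\Delta\ge1$ with $N_i\le\Delta$ for all $i$, and put
$$A:=L_1\sqrt\Delta .$$
Let $\Sigma$ be the class of all such systems with given $n,\Delta,M,v,L_1,L_2,L_\pm$.

We extend each $f_i$ to a bounded, globally Lipschitz map on the whole space. The extension may have larger constants. We use (3.2) and (3.3) only on the closure of $D$, where they hold by continuity.

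**Definition 3.1.** A *cell decomposition* $\mathcal S=\{S_l\}_{l\in\mathcal I}$ is a finite or countable cover of $D$ by nonempty connected subsets with disjoint interiors, each the closure in $D$ of its interior, such that $d_{\max}:=\sup_l\operatorname{diam}S_l<\infty$. It has *radius at most* $\rho$ if every cell lies within distance $\rho$ of one of its points.

Fix an integer $m\ge1$. A *cell configuration* of agent $i$ is a tuple of indices $\mathbf l_i=(l_\ell)_{\ell\in\bar{\mathcal N}_i^m}$. A state $x\in D^N$ is *compatible* with it if $x_\ell\in S_{l_\ell}$ for all $\ell\in\bar{\mathcal N}_i^m$. A *$\rho$-reference tuple* is a compatible state $x_G$ with $S_{l_\ell}\subset B(x_{\ell,G};\rho)$ for these $\ell$. For $\rho=d_{\max}$, every compatible state is a $\rho$-reference tuple.

**Definition 3.2.** We write $l'\in\operatorname{Post}_i(l_i;\mathbf l_i)$ if there is a locally Lipschitz feedback law
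$$v_i=k\big(t,(x_\ell)_{\ell\in\bar{\mathcal N}_i^m}\big)\in B(v),\qquad t\in[0,T],$$
possibly parameterized by $x_i(0)$, which gives $x_i(T)\in S_{l'}$ for all compatible initial states and all admissible inputs of the other agents. The discretization $\mathcal S-T$ is *well posed* if all the sets $\operatorname{Post}_i(l_i;\mathbf l_i)$ are nonempty.

**Remark 3.3.** For $m=1$ this is [3, Definition 4.3], except that there all agents use feedback laws with a certain Property (P). Our laws, continued constantly in $t$ after $T$, have this property, and so do constant admissible inputs. By [3, Proposition 4.9], closed-loop solutions under laws with Property (P) agree on $[0,T]$ with admissible solutions. Hence our transitions are transitions in the sense of [3]. Our negative results need only constant inputs for the other agents and hold for every admissible input of agent $i$, so they also apply to the definition in [3].

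We next introduce the reference trajectories. For $p\in\mathbb R^{nN}$ define the *forecasts*
$$y^0_\ell(s;p):=p_\ell,\qquad \partial_sy^k_\ell=f_\ell\big(y^k_\ell,\mathbf y^{k-1}_{j(\ell)}\big),\quad y^k_\ell(0;p)=p_\ell\quad(k\ge1). \tag{3.4}$$
By induction, $y_\ell^k$ is locally Lipschitz in $(s,p)$ and depends only on the components of $p$ in $\bar{\mathcal N}_\ell^k$. Given an agent $i$ and a reference tuple $x_G$, put
$$Y(s;p):=\mathbf y^{m-1}_{j(i)}(s;p),\qquad Y_G(s):=Y(s;x_G),\qquad \chi(s):=y_i^m(s;x_G). \tag{3.5}$$
Thus $\dot\chi=f_i(\chi,Y_G)$, and these functions involve only agents in $\bar{\mathcal N}_i^m$. For $m=1$ the neighbors are frozen at their reference points, and $\chi$ is the reference trajectory of [3].

The forecast errors will be bounded by $E=(E_0,\dots,E_{m-1})^\top$, where
$$\dot E_0=M+v,\qquad \dot E_k=v+L_+E_k+AE_{k-1}\quad(1\le k<m),\qquad E(0)=\rho\mathbf 1. \tag{3.6}$$
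We write this as $\dot E=CE+q$, with $q:=(M+v,v,\dots,v)^\top$ and a nonnegative matrix $C$. With $c:=(0,\dots,0,A)^\top$, set
$$a(t):=c^\top E(t),\qquad g(s):=\max\{L_-s,-L_+s\}.$$
The function that governs the discretization is the solution of
$$\boxed{\ \dot\sigma=v-a(t)-g(\sigma),\qquad\sigma(0)=-\rho.\ } \tag{3.7}$$
For $m=1$ we have simply $a(t)=A(\rho+(M+v)t)$.

Informally, while $\sigma<0$ the agent removes its initial offset from $\chi$, against the strongest possible expansion. Afterwards it moves away from $\chi$ towards its target, against the strongest possible contraction. The term $a(t)$ bounds the effect of the neighbors. It may exceed $v$ before time $T$, and then this effect has to be compensated in advance.

## 4. Invariance of the Workspace and Forecast Errors

Our auxiliary curves are not solutions of (3.1). The first lemma shows that (IA) nevertheless keeps them in $D$. Let $d_D(x)$ be the distance from $x$ to $\mathbb R^n\setminus D$, with $d_D=\infty$ if $D=\mathbb R^n$.

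**Lemma 4.1.** *Let $\zeta:[s_0,s_1]\to\mathbb R^n$ be Lipschitz, with $\zeta(s_0)\in D$ and*
$$\dot\zeta\in\operatorname{co}f_i(\zeta,D^{N_i})+B(v). \tag{4.1}$$
*Then $d_D(\zeta(s))\ge e^{-L_-(s-s_0)}d_D(\zeta(s_0))$. In particular, $\zeta$ stays in $D$.*

*Proof.* Assume $D\ne\mathbb R^n$. Take $x\in D$, a nearest point $b\notin D$, and $\nu:=(x-b)/|x-b|$. We claim that $\langle f_i(b,\mathbf y),\nu\rangle\ge v$ for all $\mathbf y\in D^{N_i}$.

Suppose this fails for some $\mathbf y$. Apply $v_i=-v\nu$ and zero inputs for the other agents. Consider a solution of the extended system which at time $0$ has $x_i=b$, $\mathbf x_j=\mathbf y$, and all remaining agents in $D$. At that time
$$\tfrac{d}{dt}|x_i-x|=v-\langle f_i(b,\mathbf y),\nu\rangle>0.$$
So at small negative times $|x_i-x|<d_D(x)$, and the whole state is in $D^N$. Since $x_i(0)\notin D$, this contradicts (IA).

The claim and (3.3) give $\langle f_i(x,\mathbf y),\nu\rangle\ge v-L_-d_D(x)$. Now let $x=\zeta(s)\in D$, at a time when (4.1) holds and $d_D\circ\zeta$ is differentiable. The function $|\zeta-b|-d_D\circ\zeta$ is nonnegative and vanishes at $s$. Hence
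$$(d_D\circ\zeta)'(s)=\langle\dot\zeta(s),\nu\rangle\ge-L_-d_D(\zeta(s)).$$
Integration gives the estimate up to the first exit time from $D$, and thereby excludes an exit. ∎

By induction on $k$, all forecasts with $p\in D^N$ stay in $D$. For an admissible solution $x(\cdot)$, denote the forecast made at time $t$ by
$$Y_t(s):=Y(s-t;x(t)),\qquad s\ge t.$$
Note that $Y_t(t)=\mathbf x_j(t)$.

**Lemma 4.2.** *Let $x_G$ be a $\rho$-reference tuple for $\mathbf l_i$, and let $x(\cdot)$ be admissible with $x(0)$ compatible with $\mathbf l_i$. Then, for $0\le t\le t'\le s$,*
$$L_1|Y_t(s)-Y_G(s)|\le c^\top e^{C(s-t)}E(t), \tag{4.2}$$
$$L_1|Y_{t'}(s)-Y_t(s)|\le c^\top e^{C(s-t')}\int_0^{t'-t}e^{Cu}q\,du. \tag{4.3}$$
*In particular, $L_1|\mathbf x_j(t)-Y_G(t)|\le a(t)$.*

*Proof.* Let $p\in D^N$ and $\rho'\ge0$ satisfy $|p_\ell-x_\ell(t)|\le\rho'$ for all $\ell$. Define $Z_\ell^k(s):=x_\ell(s)$ on $[t,t']$ and $Z^k_\ell(s):=y_\ell^k(s-t';x(t'))$ for $s\ge t'$. Let $I$ be the indicator function of $[t,t']$. Then
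$$|\dot Z_\ell^0|\le(M+v)I,\qquad \dot Z^k_\ell=f_\ell\big(Z_\ell^k,\mathbf Z^{k-1}_{j(\ell)}\big)+v_\ell I\quad(k\ge1).$$
By (3.2) and (3.3), the distances $u_\ell^k(s):=|Z^k_\ell(s)-y^k_\ell(s-t;p)|$ satisfy
$$\dot u^0_\ell\le(M+v)I,\qquad \dot u^k_\ell\le L_+u^k_\ell+A\max_{\ell'}u^{k-1}_{\ell'}+vI.$$
Induction on $k$ gives $u^k_\ell\le U_k$ for $k<m$, where $\dot U=CU+qI$ and $U(t)=\rho'\mathbf 1$. Therefore
$$L_1|Y_{t'}(s)-Y(s-t;p)|\le AU_{m-1}(s)=c^\top e^{C(s-t')}U(t').$$
The choice $p=x(t)$, $\rho'=0$ gives (4.3). For (4.2), replace $(t,t')$ by $(0,t)$ and take $p=x_G$, $\rho'=\rho$. This is allowed because the components of $x_G$ outside $\bar{\mathcal N}_i^m$ play no role and may be set equal to those of $x(0)$. ∎

## 5. Construction and Properties of the Control Laws

We begin with the shape of $\sigma$.

**Lemma 5.1.** *We have $E(t)\ge\rho\mathbf 1+tq$, $\dot a>0$, $a(t)\ge M(At)^m/m!$, and*
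$$\sigma(t)+\rho\le\int_0^t(v-a)\,ds\le vt-\frac{MA^mt^{m+1}}{(m+1)!}. \tag{5.1}$$
*There is $\hat t\ge0$ such that $\dot\sigma>0$ on $[0,\hat t)$ and $\dot\sigma<0$ on $(\hat t,\infty)$.*

*Proof.* From (3.6) we get $\dot E\ge q$ and, inductively, $E_k\ge MA^kt^{k+1}/(k+1)!$. Since $g\ge0$, this proves all the inequalities. At a zero of $\dot\sigma$, the function $g\circ\sigma$ has derivative zero because $g$ is Lipschitz, so $\ddot\sigma=-\dot a<0$ there. Thus $\dot\sigma$ has at most one zero, which it crosses downwards. Finally, $\sigma\to-\infty$ by (5.1). ∎

In the rest of this section we assume $\sigma(T)>0$. Then $\sigma$ has a unique zero $t_0$ in $(0,T)$. On $(t_0,T]$ we divide the available input by means of the terminal value problem
$$-\dot\eta=C^\top\eta+(L_--\gamma)\eta+\beta c,\qquad\eta(T)=0\in\mathbb R^m, \tag{5.2}$$
where
$$\beta:=\frac{(a+\eta^\top q-v)^+}{a},\qquad\gamma:=\frac{(v-a-\eta^\top q)^+}{\sigma}.$$
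These definitions imply
$$(1-\beta)a+\gamma\sigma+\eta^\top q=v. \tag{5.3}$$
The three terms will bound the input spent on cancelling the neighbors' effect, on moving towards the target, and on following changes of the forecast. With $\Phi(t,s):=\exp\int_t^s(L_--\gamma)$, variation of constants gives
$$\eta(t)^\top=\int_t^T\Phi(t,s)\beta(s)\,c^\top e^{C(s-t)}\,ds. \tag{5.4}$$

**Lemma 5.2.** *Problem (5.2) has a unique solution on $(t_0,T]$. It satisfies $\eta\ge0$, $0\le\beta\le1$, and*
$$\sigma(t)=\Phi(t,T)\sigma(T)+\eta(t)^\top E(t). \tag{5.5}$$
*If $a(T)\le v$, then $\eta\equiv0$ and $\beta\equiv0$.*

*Proof.* The right-hand side of (5.2) is locally Lipschitz in $\eta$. Consider the maximal backward solution in $(t_0,T]$. By (5.4), $\eta\ge0$. For $R:=\sigma-\eta^\top E$, equations (3.7), (5.2) and (5.3) give
$$\dot R=v-a-L_-\sigma+(L_--\gamma)\eta^\top E+\beta a-\eta^\top q=(\gamma-L_-)R.$$
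This proves (5.5). Together with Lemma 5.1, it yields
$$\rho\,\eta^\top\mathbf 1+t\,\eta^\top q\le\eta^\top E\le\sigma\le vt.$$
So $\eta$ is bounded and exists on all of $(t_0,T]$. Also $\eta^\top q\le v$, which gives $\beta\le1$. If $a(T)\le v$, then $\eta\equiv0$ solves (5.2) with $\beta\equiv0$. ∎

Fix an agent $i$, a configuration $\mathbf l_i$, a $\rho$-reference tuple, and a target $z\in B(\chi(T);\sigma(T))$. Let $t_1\in(t_0,T)$ satisfy
$$\sigma(t_1)<d_D(\chi(t_1)), \tag{5.6}$$
as every $t_1$ close enough to $t_0$ does. For $t\in[t_1,T]$, $p\in\mathbb R^{nN}$ and $\theta\in[0,1]$, let $X=X^\theta(s;t,p)$, $s\in[t,T]$, solve
$$\begin{aligned}\partial_sX&=(1-\theta\beta(s))f_i(X,Y_G(s))+\theta\beta(s)f_i(X,Y(s-t;p))+\gamma(s)(X-\chi(s)),\\ X(T)&=\chi(T)+\theta(z-\chi(T)).\end{aligned} \tag{5.7}$$
The functions $\beta,\gamma$ are continuous on $[t_1,T]$, and the extended $f_i$ is bounded and Lipschitz. So $X$ exists and, by Gronwall's inequality, is locally Lipschitz in $(\theta,s,t,p)$. The *guide* is
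$$\Xi(t,p):=X^1(t;t,p),\qquad t\in[t_1,T].$$
It is the starting point of a path to $z$ planned with the current forecast. The parameter $\theta$ serves only to prove that these paths lie in $D$.

**Proposition 5.3.** *Let $x(\cdot)$ be admissible with $x(0)$ compatible with $\mathbf l_i$. Then $\xi(t):=\Xi(t,x(t))$ is a Lipschitz curve in $D$ with $\xi(T)=z$, and on $[t_1,T]$*
$$|\xi-\chi|\le\sigma,\qquad|\dot\xi-f_i(\xi,\mathbf x_j)|\le v.$$

*Proof.* For a given $\theta$, write $X_t(s):=X^\theta(s;t,x(t))$ and $\xi^\theta(t):=X_t(t)$. The curve $\xi^\theta$ is Lipschitz. Let $\Theta$ be the set of $\theta\in[0,1]$ such that $X_t(s)\in D$ whenever $t_1\le t\le s\le T$. In Steps 1 and 2 we take $\theta\in\Theta$, so that (3.2) and (3.3) apply.

**Step 1: Distance from the reference trajectory.** Let $u(s):=|X_t(s)-\chi(s)|$. We have
$$\partial_s(X_t-\chi)=f_i(X_t,Y_G)-f_i(\chi,Y_G)+\gamma(X_t-\chi)+\theta\beta\big(f_i(X_t,Y_t)-f_i(X_t,Y_G)\big).$$
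The lower bound in (3.3), together with (4.2), gives
$$-\dot u\le(L_--\gamma)u+\beta\,c^\top e^{C(s-t)}E(t),\qquad u(T)\le\sigma(T).$$
Integrate backwards and use (5.4), the inequality $e^{C(s-t)}E(t)\le E(s)$, and (5.5). This gives
$$|X_t(s)-\chi(s)|\le\Phi(s,T)\sigma(T)+\eta(s)^\top e^{C(s-t)}E(t)\le\sigma(s). \tag{5.8}$$

**Step 2: Effect of updating the forecast.** For $t<t'$, let now $u(s):=|X_{t'}(s)-X_t(s)|$, so that $u(T)=0$. Since $0\le\theta\beta\le1$, the convex combination in (5.7) satisfies (3.3) as a function of $X$. Hence
$$-\dot u\le(L_--\gamma)u+\beta L_1|Y_{t'}-Y_t|.$$
By (4.3) and (5.4),
$$|X_{t'}(t')-X_t(t')|\le\eta(t')^\top\int_0^{t'-t}e^{Cs}q\,ds.$$
Divide by $t'-t$ and let $t'\downarrow t$. Wherever $\xi^\theta$ is differentiable, we obtain $|\dot\xi^\theta(t)-\partial_sX_t(t)|\le\eta(t)^\top q$. With (5.7) and (5.8), this gives
$$\big|\dot\xi^\theta-(1-\theta\beta)f_i(\xi^\theta,Y_G)-\theta\beta f_i(\xi^\theta,\mathbf x_j)\big|\le\gamma\sigma+\eta^\top q. \tag{5.9}$$

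**Step 3: $\Theta=[0,1]$.** For $\theta=0$ we have $X_t=\chi$, so $0\in\Theta$. By continuity and compactness, $\Theta$ is relatively open.

Let $\theta\in\Theta$. Consider the curve equal to $\xi^\theta$ on $[t_1,t]$ and to $X_t$ on $[t,T]$. By (5.3) and (5.7)–(5.9), it satisfies (4.1). Lemma 4.1, (5.8) and (5.6) give
$$d_D(X_t(s))\ge e^{-L_-T}\big(d_D(\chi(t_1))-\sigma(t_1)\big)>0.$$
This bound does not depend on $\theta$, so $\Theta$ is closed. Hence $\Theta=[0,1]$.

**Step 4: Conclusion.** Take $\theta=1$. Then $\xi$ lies in $D$, ends at $z$, and satisfies $|\xi-\chi|\le\sigma$. By (5.9), Lemma 4.2 and (5.3),
$$|\dot\xi-f_i(\xi,\mathbf x_j)|\le(1-\beta)a+\gamma\sigma+\eta^\top q=v. \qquad ∎$$

## 6. Well Posed Space-Time Discretizations and Their Optimality

We can now prove the main result. It needs no relation between $M$ and $v$.

**Theorem 6.1.** *Consider a system in $\Sigma$, an integer $m\ge1$, a cell decomposition of radius at most $\rho$, and a time step $T$ with $\sigma(T)>0$. Then the discretization is well posed. More precisely, for every agent $i$, configuration $\mathbf l_i$ and $\rho$-reference tuple, we have $B(\chi(T);\sigma(T))\subset D$ and*
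$$\operatorname{Post}_i(l_i;\mathbf l_i)\supset\{l\in\mathcal I:S_l\cap B(\chi(T);r)\ne\emptyset\} \tag{6.1}$$
*for all $0\le r<\sigma(T)$. If $a(T)\le v$, these transitions are realized by feedback laws that depend only on $t$ and $x_i$.*

*Proof.* By Proposition 5.3, every $z\in B(\chi(T);\sigma(T))$ belongs to $D$.

Let $S_l$ meet $B(\chi(T);r)$. Since the interior of $S_l$ is dense in $S_l$, we can choose the target $z$ in $\operatorname{int}(S_l)\cap B(\chi(T);\sigma(T))$. Take $\varepsilon>0$ so small that $t_1:=t_0+\varepsilon/v$ is less than $T$ and satisfies (5.6). Extend the guide by $\Xi(t,p):=\chi(t)$ on $[0,t_0]$, and by affine interpolation in $t$ on $[t_0,t_1]$. Apply the law
$$v_i=\operatorname{sat}_v\Big(\frac v\varepsilon\big(\Xi(t,x)-x_i\big)\Big). \tag{6.2}$$
It is locally Lipschitz, bounded by $v$, and involves only agents in $\bar{\mathcal N}_i^m$. If $a(T)\le v$, then $\beta\equiv0$ and $\Xi$ does not depend on the state.

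Fix a compatible initial state and admissible inputs of the other agents. The extended closed-loop system has a unique solution on $[0,T]$, along which (6.2) is an admissible input. By (IA) this solution is admissible, so Lemma 4.2 and Proposition 5.3 apply to it.

On $[0,t_0]$, let $u:=|x_i-\chi|$. Whenever $u\ge\varepsilon$, the input has norm $v$ and points towards $\chi$, so $\dot u\le L_+u+a-v$. On this interval $\sigma\le0$ and $\dot\sigma=v-a+L_+\sigma$. Hence
$$(u+\sigma)'\le L_+(u+\sigma)\quad\text{whenever }u+\sigma\ge\varepsilon.$$
Since $(u+\sigma)(0)\le0$, we get $u(t_0)\le\varepsilon e^{L_+T}$.

On $[t_0,t_1]$ we have $|\dot x_i-\dot\chi|\le2M+v$ and $\dot\sigma\le v$. Using $|\xi(t_1)-\chi(t_1)|\le\sigma(t_1)\le\varepsilon$, we obtain
$$|x_i(t_1)-\xi(t_1)|\le K\varepsilon,\qquad K:=e^{L_+T}+2+2M/v.$$

On $[t_1,T]$, let $u:=|x_i-\xi|$. Whenever $u\ge\varepsilon$, Proposition 5.3 gives $\dot u\le L_+u+v-v=L_+u$. Therefore
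$$|x_i(T)-z|\le Ke^{L_+T}\varepsilon.$$
This bound is independent of the initial state and of the other inputs. For small $\varepsilon$ it gives $x_i(T)\in S_l$, which proves (6.1). The right-hand side of (6.1) is nonempty because $\chi(T)\in D$. ∎

For the converse we assume that
$$M\ge4v\quad\text{if }m=1,\qquad M\ge(m+1)!\,(2+2L_+/A)^m\,v\quad\text{if }m\ge2. \tag{6.3}$$

**Theorem 6.2.** *Assume (6.3), and let $\rho,T>0$.*

*(i) For every $r>\max\{\sigma(T),0\}$ there are a system in $\Sigma$ and a decomposition with $d_{\max}=\rho$ such that (6.1) fails for some agent, configuration and $\rho$-reference tuple.*

*(ii) If $\sigma(T)<0$, there are a system in $\Sigma$ and a decomposition of radius at most $\rho$ such that the discretization is not well posed.*

*In both cases $D=\mathbb R^n$ and the cells are convex polytopes.*

*Proof.* Let $T^\dagger:=\max\{t\ge0:\sigma(t)\ge-\rho\}$. By Lemma 5.1, $\sigma\ge-\rho$ exactly on $[0,T^\dagger]$, and $\dot\sigma(T^\dagger)\le0$. We show in the Appendix that (6.3) implies
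$$v+a+g(\sigma)\le M,\qquad\dot E\le(M+v)\mathbf 1\qquad\text{on }(0,T^\dagger]. \tag{6.4}$$

**Step 1: The network.** Take layers $-1,0,\dots,m-1$ of $\Delta$ agents each, and a layer $m$ consisting of agent $i$. Agents in layer $-1$ have no neighbors and zero coupling. For $k\ge0$, the neighbors of an agent in layer $k$ are the agents of layer $k-1$. Thus $\bar{\mathcal N}_i^m$ consists of all layers except layer $-1$.

Let $\omega$ be the first unit vector, let $x^1$ denote the first coordinate of $x$, and let $\bar x_k$ be the mean first coordinate in layer $k$. Set
$$f_\ell:=\operatorname{sat}_M(L_+x_\ell^1+A\bar x_{k-1})\,\omega\quad(\ell\text{ in layer }k,\ 0\le k<m),$$
$$f_i:=\operatorname{sat}_M\big(h(x_i^1)+A\bar x_{m-1}\big)\,\omega,$$
where $h$ is a function, chosen below, whose slopes lie in $[-L_-,L_+]$. The map $A\bar x_k$ has Lipschitz constant $A/\sqrt\Delta=L_1$. Hence the system belongs to $\Sigma$.

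Consider two scenarios, labelled $\pm$. Layer $-1$ rests at $\mp(M/A)\omega$. All other agents start at $\mp\rho\omega$, and those different from $i$ apply the input $\mp v\omega$. For $0\le k<m$, layer $k$ is then at $\mp\hat E_k(t)\omega$, where
$$\hat E_0=E_0,\qquad\dot{\hat E}_k=v+\min\{M,L_+\hat E_k+A\hat E_{k-1}\},\quad\hat E_k(0)=\rho.$$
The function $\hat a:=A\hat E_{m-1}$ is strictly increasing. By (6.4), it equals $a$ on $[0,T^\dagger]$. Define $w_\pm$ by
$$\dot w_\pm=\operatorname{sat}_M\big(h(w_\pm)\mp\hat a\big)\pm v,\qquad w_\pm(0)=\mp\rho. \tag{6.5}$$
By comparison, for every admissible input of agent $i$,
$$x_i^1(T)\le w_+(T)\ \text{ in scenario }+,\qquad x_i^1(T)\ge w_-(T)\ \text{ in scenario }-. \tag{6.6}$$

**Step 2: An estimate for $w_\pm$.** Let $\dot\psi=h(\psi)$ with $\psi(0)=0$, and suppose that $0\le\dot\psi\le v$ on $[0,T]$. Let $0\le\tau\le\min\{T,T^\dagger\}$, with $\tau=T$ or $\dot\sigma(\tau)\le0$. Put $\sigma_\tau(t):=\sigma(\min\{t,\tau\})$. Suppose that, for a given choice of sign,
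$$h(\psi\pm\sigma_\tau)=\dot\psi\mp g(\sigma_\tau)\quad\text{on }[0,T]. \tag{6.7}$$
We claim that, for this sign,
$$\pm\big(w_\pm(T)-\psi(T)\big)\le\sigma(\tau),\quad\text{with strict inequality if }\tau<T. \tag{6.8}$$

On $(0,\tau]$ we have $|\dot\psi\mp(g(\sigma)+a)|\le M$ by (6.4). So $\psi\pm\sigma$ solves (6.5) on $[0,\tau]$. On $(\tau,T]$ we have
$$u:=\hat a+g(\sigma(\tau))>a(\tau)+g(\sigma(\tau))\ge v.$$
Since $M>2v$, it follows that
$$\operatorname{sat}_M(\dot\psi-u)+v<\dot\psi<\operatorname{sat}_M(\dot\psi+u)-v.$$
Thus, on $(\tau,T]$, the function $\psi+\sigma(\tau)$ is a strict supersolution of (6.5) for the upper sign, and $\psi-\sigma(\tau)$ is a strict subsolution for the lower sign. This proves (6.8).

**Step 3: The decompositions.** Any convex polytope $S_0$ with nonempty interior is a cell of a decomposition whose other cells are convex polytopes of arbitrarily small diameter. Indeed, cut the complement of $S_0$ along the facet hyperplanes of $S_0$ and along a fine grid. We use the configuration in which every agent of $\bar{\mathcal N}_i^m$ lies in $S_0$.

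**Step 4: Proof of (i).** Take $h:=-g$ and $\tau:=\min\{T,T^\dagger\}$. Then $\psi\equiv0$, and (6.7) holds with the upper sign. So
$$w_+(T)\le\sigma(\tau)=\max\{\sigma(T),-\rho\}<r.$$
Let $S_0:=\{x:\|x+\tfrac\rho2\omega\|_1\le\tfrac\rho2\}$. This set has diameter $\rho$ and contains $0$ and $-\rho\omega$. Take all reference points at $0$, so that $\chi\equiv0$. Give the other cells diameter less than $\min\{\rho,r-w_+(T)\}$.

A cell containing $r\omega$ meets $B(\chi(T);r)$ and differs from $S_0$. All its points have first coordinate larger than $w_+(T)$. By (6.6), it is not a successor.

**Step 5: Proof of (ii).** Let $t_0$ now denote the largest $t\le T$ such that $\sigma\le0$ on $[0,t]$, and put $b:=\int_0^{t_0}ve^{-L_+s}ds>0$. Solving (3.7) on $[0,t_0]$ gives
$$\sigma(t_0)+\rho\le e^{-L_+t_0}\sigma(t_0)+\rho=\int_0^{t_0}e^{-L_+s}(v-a)\,ds<b. \tag{6.9}$$
We will choose $h$ so that
$$w_+(T)<w_-(T)\qquad\text{and}\qquad w_-(T)>\rho. \tag{6.10}$$

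*Case I: $t_0=T$.* Take $h(s):=v+L_+(s-b)$ and $\tau:=\min\{T,T^\dagger\}$. Then $\dot\psi=ve^{-L_+(T-t)}$ and $\psi(T)=b$. Since $\sigma_\tau\le0$, condition (6.7) holds for both signs. The number $\sigma(\tau)=\max\{\sigma(T),-\rho\}$ is negative, and it is less than $b-\rho$ by (6.9). So (6.8) gives (6.10).

*Case II: $t_0<T$.* By Lemma 5.1, $\sigma$ is positive between $t_0$ and a second zero $\tau<\min\{T,T^\dagger\}$, where $\dot\sigma(\tau)<0$. Take $h(s):=v-g(s-b)$. Then $\psi(t_0)=b$, with
$$\dot\psi=ve^{-L_+(t_0-t)}\ \text{ for }t\le t_0,\qquad\dot\psi=ve^{-L_-(t-t_0)}\ \text{ for }t\ge t_0.$$
The function $\psi-b$ solves $\dot u=v-g(u)$, the function $\sigma$ is a subsolution, and both vanish at $t_0$. Hence
$$\psi-b\le\sigma_\tau\le0\ \text{ on }[0,t_0],\qquad0\le\sigma_\tau\le\psi-b\ \text{ on }[t_0,T].$$
At each time, the numbers $\psi-b$, $\sigma_\tau$ and $\psi-b\pm\sigma_\tau$ therefore lie in one half-line on which $g$ is linear. This gives (6.7) for both signs. By (6.8), $w_+(T)<\psi(T)<w_-(T)$. By (6.9), $\psi(T)>b>\rho$. So (6.10) holds again.

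Finally, let $S_0:=\{x:\|x\|_1\le\rho\}$, and give the other cells diameter less than $\min\{\rho,w_-(T)-w_+(T)\}$. Both scenarios are compatible with our configuration. By (6.6), a successor must contain a point with first coordinate at most $w_+(T)$ and a point with first coordinate at least $w_-(T)$. The small cells are too small for this, and $S_0$ is excluded by $w_-(T)>\rho$. ∎

**Remark 6.3.** For $m=1$ and any $M>v$, part (i) remains true for $r>\max\{0,\max_{[0,T]}\sigma\}$. To see this, let $\tau$ be the maximizer of $\sigma$ on $[0,T]$. Then $a+g(\sigma)\le v$ on $(0,\tau]$. Since $\hat a=a$ and $\psi\equiv0$, Steps 2 and 4 need only $M>v$.

We next compare Theorem 6.1 with the earlier conditions.

**Corollary 6.4.** *Let $m=1$ and $r>0$. If*
$$\frac{\rho+r}{T}+\max\big\{(A+L_2)\rho,\ A\rho+A(M+v)T+L_2r\big\}\le v, \tag{6.11}$$
*then $\sigma(T)>r$.*

*Proof.* Let $u(t):=-\rho+(\rho+r)t/T$. The function $\dot u+a+L_2|u|$ is convex and nonconstant on $[0,T]$. By (6.11), it is at most $v$ at both endpoints, so it is less than $v$ in between. Since $g(u)\le L_2|u|$, the function $u$ is a strict subsolution of (3.7). Thus $r=u(T)<\sigma(T)$. ∎

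The conclusion of [3, Theorem 6.3] is (6.1) with $r=\lambda vT$, where $\lambda\in(0,1)$, together with the inclusion of this ball in $D$. With $\Delta=\max_iN_i$, its hypotheses imply
$$A\big((M+v)T+d_{\max}\big)+\frac{d_{\max}+r}{T}+L_2(r+d_{\max})\le v,$$
as shown in the proof of [3, Proposition 6.2]. This gives (6.11) with $\rho=d_{\max}$. So Theorem 6.1 applies to each of these discretizations and yields a strictly larger ball with the same center.

In [5], the agent follows $\chi$ plus an offset that is affine in time. For agents with common constants, the Lipschitz estimate of the input needed for this is at most $v$ precisely when (6.11) holds. For $r=\lambda vT$, condition (6.11) forces
$$\rho<\frac{(1-\lambda)^2v^2}{4A(M+v)}\qquad\text{and}\qquad\rho<\frac v{L_2}. \tag{6.12}$$
The corresponding quantity for Theorem 6.1 is
$$\rho_m(\lambda):=\sup\{\rho>0:\sigma(t)>\lambda vt\text{ for some }t>0\},\qquad0\le\lambda<1.$$

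**Corollary 6.5.** *(i) The number $\rho_m(0)$ is the unique root of*
$$\rho=\int_0^\infty e^{-L_+t}(v-a(t))^+dt.$$
*In particular, it depends on neither $L_2$ nor $L_-$. For $L_+=0$,*
$$\rho_1(0)=\frac{M+2v-\sqrt{(M+v)(M+3v)}}{A}.$$

*(ii) As $M\to\infty$ with all other parameters fixed,*
$$\rho_m(\lambda)\sim\frac m{m+1}\,\frac{(1-\lambda)v}{A}\left(\frac{m!\,(1-\lambda)v}{M}\right)^{1/m}.$$

*Proof.* (i) As long as $\sigma\le0$, we have $e^{-L_+t}\sigma(t)=-\rho+\int_0^te^{-L_+s}(v-a)\,ds$. Since $a$ increases, $\sigma$ becomes positive exactly when $\rho$ is less than the integral in the statement. This integral is continuous and nonincreasing in $\rho$, and positive at $\rho=0$. For $m=1$ and $L_+=0$, the equation reads $2A(M+v)\rho=(v-A\rho)^2$ with $A\rho<v$.

(ii) Let $\bar\rho$ be the stated expression. It is the maximum of $(1-\lambda)vt-MA^mt^{m+1}/(m+1)!$, attained at $t_*:=A^{-1}(m!(1-\lambda)v/M)^{1/m}$. So (5.1) gives $\rho_m(\lambda)\le\bar\rho$.

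Conversely, let $\rho\le\bar\rho$ and $t\le t_*$. Solving the linear system (3.6) gives
$$a(t)=\frac{M(At)^m}{m!}\big(1+O(t_*)\big)+O(t_*)=\frac{M(At)^m}{m!}+O(t_*).$$
Thus $\sigma=O(t_*)$ on $[0,t_*]$, and $\sigma(t_*)-\lambda vt_*=\bar\rho-\rho+O(t_*^2)$. Hence $\rho_m(\lambda)\ge\bar\rho-O(t_*^2)$, while $\bar\rho$ is a fixed multiple of $t_*$. ∎

In particular, $\rho_1(\lambda)\sim(1-\lambda)^2v^2/(2AM)$, which is asymptotically twice the first bound in (6.12). For $L_+=0$, the ratio of $\rho_1(0)$ to the second bound in (6.12) tends to infinity with $L_2$.

Theorem 6.2 uses specially chosen decompositions. Our last result shows that a favorable choice of cells cannot improve the order $M^{-1/m}$ of their inradius, even if all agents cooperate.

**Proposition 6.6.** *Let $M>3(m+1)!\,v$. There is a system in $\Sigma$ on $\mathbb R^n$, with an agent $i$, for which the following holds. Suppose that for each configuration of $i$ there is a cell which $i$ can reach at time $T$ from every compatible initial state, under some admissible inputs of all agents. Then*
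$$T\le\frac1A\left(\frac{3(m+1)!\,v}{M}\right)^{1/m},$$
*and no cell contains a ball of radius $6vT$. In particular, this applies to every well posed discretization of the system.*

*Proof.* See the Appendix. ∎

## 7. Example

Consider the four planar agents of [3, Section 7]. The workspace is the open disc of radius $10$, and the couplings are
$$f_i=\operatorname{sat}_{10}(x_j-x_i)+\operatorname{sat}_5(x_i)-x_i,$$
where the first term is absent for one agent. The constants are $v=5$, $M=15$, $A=1$ and $L_2=2$. Since $\operatorname{sat}_R$ is the projection onto a convex set, both $\operatorname{sat}_R$ and $\mathrm{id}-\operatorname{sat}_R$ are monotone. We may therefore take $L_+=0$ and $L_-=2$.

Let $m=1$ and $\lambda=0.3$. The general theorem of [3] requires $d_{\max}<0.021$. The computation made in [3] for this example allows squares of radius about $0.123$, and (6.11) requires $\rho<0.124$.

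Now take $\rho=0.24$ and $T=0.14$. Then $\sigma(t)=-0.24+4.76t-10t^2$ up to its first zero $t_0\approx0.05732$. Afterwards, while $\sigma$ is positive,
$$\sigma(t_0+s)=(7.38-10t_0)(1-e^{-2s})-10s.$$
This gives $\sigma(T)\approx0.2106>0.21=\lambda vT$. For the same $\lambda$, Theorem 6.1 thus allows squares with more than $3.7$ times the area permitted by (6.11). Moreover $a(T)=3.04<v$, so no agent needs to measure its neighbors during a transition. If only well posedness is required, Corollary 6.5 allows every radius below $25-\sqrt{600}\approx0.505$.

## 8. Conclusions

A single scalar equation gives sufficient conditions for well posed decentralized abstractions, and a radius for the reachable ball, on any invariant domain and for any information distance $m$. Under (6.3), this radius is optimal over the class $\Sigma$. The sign of $\sigma(\delta t)$, when nonzero, then decides whether all decompositions of radius at most $\rho$ are well posed for all systems in the class.

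It remains to settle the case $\sigma(\delta t)=0$ and to find the exact region when (6.3) fails, where the saturation of the couplings may help the agent. Also, the gain in (6.2) grows as the target cell becomes thin. The best radius under a prescribed bound on the gain is a separate question.

## 9. Appendix

**Proof of (6.4).** Assume $T^\dagger>0$, and let $0<t\le T^\dagger$. By Lemma 5.1, $\dot\sigma(0)>0$, that is, $(A+L_+)\rho<v$.

If $\sigma(t)\le0$, then $g(\sigma(t))\le L_+\rho<v$. If $\sigma(t)>0$, then $g(\sigma(t))\le g(\sigma(\hat t))=v-a(\hat t)<v$. Moreover, (5.1) gives $\int_0^ta\le vt$.

For $m=1$, the function $a$ is positive and affine, so $a(t)\le2v$. Hence $v+a+g(\sigma)\le4v\le M$. The bound on $\dot E$ holds by definition.

For $m\ge2$, inequalities (5.1) and (6.3) give $(A+L_+)T^\dagger\le\frac12$ and $M\ge24v$. The vector $P:=\dot E$ solves $\dot P=CP$, with $P_0\equiv M+v$ and $P_k(0)<2v$ for $k\ge1$. As long as $P\le(M+v)\mathbf 1$ and $t\le T^\dagger$, we have for $k\ge1$
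$$P_k(t)\le2v+(A+L_+)(M+v)t\le2v+\tfrac12(M+v)<M+v.$$
So the bound $P\le(M+v)\mathbf 1$ persists on $[0,T^\dagger]$. Consequently $a\le A\rho+A(M+v)t\le v+\frac12(M+v)$, and
$$v+a+g(\sigma)\le\tfrac72v+\tfrac12M\le M. \qquad ∎$$

**Proof of Proposition 6.6.** Use the layered network of Theorem 6.2. Give zero coupling to layer $-1$, and the coupling $\operatorname{sat}_M(A\bar x_{k-1})\omega$ to each layer $k=0,\dots,m$. Put $u_k:=A\bar x_k$. For all admissible inputs,
$$|\dot u_{-1}|\le Av,\qquad|\dot u_k-A\operatorname{sat}_M(u_{k-1})|\le Av\quad(k\ge0). \tag{9.1}$$

*The time step.* Start layers $0,\dots,m-1$ at the origin, and start layer $-1$ with $u_{-1}(0)=M+AvT$. Write $s:=\min\{At,1\}$. We claim that on $[0,T]$
$$u_k(t)\ge\phi_k(s):=\frac{Ms^{k+1}}{(k+1)!}-v(e^s-1),\qquad-1\le k<m.$$
For $k=-1$ this holds because $u_{-1}\ge M$. Suppose it holds for $k-1$. Since $\phi_{k-1}\le M$, (9.1) gives
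$$\dot u_k\ge A\big(Ms^k/k!-ve^s\big).$$
For $At\le1$ this integrates to the claim. For $At\ge1$ the right-hand side is positive, so the claim persists.

The same differential inequality with $k=m$, together with $s\ge(t/T)\min\{AT,1\}$, gives
$$x_i^1(T)-x_i^1(0)\ge\delta:=T\left(\frac{M\min\{AT,1\}^m}{(m+1)!}-3v\right).$$
Reflecting the initial position of layer $-1$ gives $x_i^1(T)-x_i^1(0)\le-\delta$, and does not change the configuration of $i$. So for any initial cell of $i$, the cell provided by the hypothesis is wider in direction $\omega$ by at least $2\delta$. The widths of the cells are bounded, so $\delta\le0$. Since $M>3(m+1)!\,v$, this gives $AT<1$ and the stated bound on $T$.

*The cells.* Now start layer $m-1$ at $(3v/A)\omega$ and all lower layers at the origin. By (9.1) and induction on $k$,
$$|u_k(t)-u_k(0)|\le v(e^{At}-1)<1.8v,\qquad-1\le k<m,\quad t\le T.$$
Hence the coupling of agent $i$ equals $u_{m-1}\omega$, with $1.2v<u_{m-1}<4.8v$. It follows that
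$$x_i^1(T)-x_i^1(0)\ge0.2vT,\qquad|x_i(T)-x_i(0)|<6vT.$$
Let $S$ be any initial cell of $i$, and let $S'$ be the cell provided by the hypothesis. Since $S$ is bounded, the first inequality gives $S'\ne S$. If $S$ contained a ball of radius $6vT$, then an agent starting at its center would end in $\operatorname{int}(S)$. This is impossible, because $S'$ is the closure of its interior and so does not meet $\operatorname{int}(S)$. ∎
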